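# The Limits of Feasible Prediction When Factors are Weak

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supervised PCA uses the prediction target to find factors that PCA misses. We determine how far any computationally feasible method can go in this direction. We consider Gaussian factor models with any fixed number of factors and a discrete loading distribution that may vary freely with the dimension. We show that a single matrix fixed-point equation gives the best accuracy attainable in polynomial time. An iterative supervised procedure attains this accuracy. Under the partite hypergraph planted clique conjecture, no polynomial-time procedure improves on it. The two bounds match for each individual model, up to a factor $T^{\delta}$ in the sample size, for any $\delta>0$. One consequence is that a factor independent of the target can decide whether consistent prediction is feasible. We also obtain valid forecast intervals from a single target, and show when such intervals cannot have root-$T$ length.

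*Keywords*: Supervised PCA, weak factors, forecast intervals, state evolution, average-case reduction

## 1 Introduction

Giglio, Xiu and Zhang (henceforth GXZ) show that a forecaster can exploit factors that are too weak for PCA. Their supervised PCA (SPCA) screens the predictors by their covariance with the target, extracts a factor, projects it out, and repeats. The resulting forecast is consistent when every factor has sufficiently large loadings on some subset of predictors. Their inference theory also requires every factor to be recovered, which they guarantee by having at least as many targets as factors. Full recovery is likewise the obstacle to inference in the extension by Hounyo and Li (2026).

This work leaves a basic question open. Given the loadings and the targets, which factors can be recovered by *some* feasible procedure, and how accurate can the forecast be? The answer depends on the whole joint distribution of the loadings. A factor that has been found can reveal predictors that carry a second factor, which can in turn reveal a third.

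We answer this question for Gaussian models with independently drawn loadings. To each loading distribution, set of targets and sample size $n$, we attach a $K\times K$ matrix $\mathcal J_n$, defined by the fixed-point equation (2). Let $a'f_t$ be the conditional mean of the target, and put $R_n=a'(I+\mathcal J_n)^{-1}a$. For every $\delta>0$, a polynomial-time procedure has squared error $O_{\mathrm P}(T^{-1}+R_{T^{1-\delta}})$. Under a conjecture of Brennan and Bresler (2020), no polynomial-time procedure has squared error $o_{\mathrm P}(R_{T^{1+\delta}})$, even if it knows the loading distribution and $a$.

The characterization has two implications for supervised factor estimation. First, factors orthogonal to the target matter once loadings have different scales. We give a model in which no feasible forecast is consistent, yet a second target, independent of the first, makes a nearly root-$T$ forecast feasible. Second, under the strength conditions of GXZ, one target suffices for inference with any number of factors. If the loadings are polynomially smaller than these conditions allow, root-$T$ inference can be statistically possible but computationally infeasible.

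Our fixed-point equation is a form of the state evolution of approximate message passing; see Lesieur et al. (2017) and, for empirical Bayes PCA, Zhong et al. (2022). State evolution is known to be optimal within restricted classes of algorithms. These include first-order methods (Celentano et al. (2020)) and low-degree polynomials (Montanari and Wein (2025), Li (2026), Fu et al. (2026)). Those results give exact constants, mainly for fixed priors in proportional regimes. Ours gives rates, and covers all polynomial-time algorithms, all polynomial aspect ratios and dimension-dependent priors. In this generality the equation needs an extra term, because a single predictor can itself serve as a target. Small sets of variables are used as seeds in a similar way by Ding et al. (2024).

Our lower bound belongs to the literature on reductions from planted clique to sparse PCA, begun by Berthet and Rigollet (2013); see also Brennan and Bresler (2019) and Bresler and Jiang (2023). These reductions concern particular single-spike priors. Azar and Nadler (2024) study screening followed by PCA in a single-spike classification model and prove low-degree bounds for detection. In our problem factors are often easy to detect, so hardness of detection does not suffice. The main new device is an exact decomposition of the data into terms that can be simulated directly, plus a centered remainder. We generate the remainder using Gaussianization and cloning (Ma and Wu (2015), Brennan et al. (2018)) and a multi-scale version of the random rotations of Brennan and Bresler (2020).

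Section 2 sets out the model, the fixed-point equation and the procedure. Section 3 states the results, and Section 4 concludes. The appendix contains the proofs.

## 2 Methodology

### 2.1 Notation

We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The projection onto the columns of $W$ is $\mathbb P_W$. For $S\succeq0$, let $Q(S)=S(I+S)^{-1}$. This map is increasing, and $Q(cS)\preceq cQ(S)$ for $c\ge1$. Constants $c$ and $C$ may change between lines, and $\lesssim$ hides such a constant. "W.p.a.1" means with probability approaching one.

A vector $\lambda$ is *observed with precision $A$* if we see $\Theta'\lambda+\varepsilon$, where $\Theta$ is known, $\Theta\Theta'=A$, and $\varepsilon$ is standard normal. Precisions of independent observations add.

Algorithms may be randomized. Real arithmetic and Gaussian sampling have unit cost.

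### 2.2 Model Setup

There are $N$ predictors, $K$ factors and $D$ targets:
$$x_t=\beta f_t+u_t,\qquad y_{t+1}=\alpha'f_t+z_{t+1}.\tag{1}$$
We observe $(x_t,y_{t+1})$ for $t\le T$, and a further vector $x_*=\beta f_*+u_*$. We wish to estimate $a'f_*$, where $a$ is the first column of $\alpha$.

**Assumption 1.** The vectors $f_t$, $u_t$ and $z_{t+1}$ are standard normal. They are independent of each other, across time, and of $\beta$. The dimensions $K$ and $D$ are fixed and known, $\|\alpha\|\le1$, and $\log N\asymp\log T$.

**Assumption 2.** The rows $\beta_i$ of $\beta$ are independent draws from a distribution $G$ on the unit ball of $\mathbb R^K$. It has finitely many atoms, which span $\mathbb R^K$, and $N$ times its smallest mass diverges.

Both $G$ and $\alpha$ may change with $N$, and the number of atoms may grow. We impose no symmetry, sparsity, common scale or eigenvalue separation.

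For a weight matrix $W$ with $N$ rows, put $\Gamma(W)=\beta'\mathbb P_W\beta$. For fixed $\beta$ and $W$, the conditional covariance of $f_t$ given $W'x_t$ is $(I+\Gamma(W))^{-1}$.

### 2.3 Attainable Information

Suppose that $\beta_i$ is observed with precision $A$, and let $m_i$ be its posterior mean. Define
$$J(A)=N\,\mathrm E(m_im_i').$$
The map $J$ is continuous, increasing and bounded by $NI$. It measures the precision about $f_t$ obtained by weighting the predictors by their estimated loadings. In the other direction, if the factors are observed with precision $S$ on $n$ dates, time-series regression reveals the loadings with precision about $nQ(S)$.

Two sources of information are available at the start. The targets supply precision $\alpha\alpha'$. Individual predictors supply
$$B=\sum_{k\le K}\lambda_k\lambda_k',$$
where $\lambda_1,\dots,\lambda_K$ are atoms of $G$ that maximize $|\det(\lambda_1,\dots,\lambda_K)|$. This leads to the equation
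$$S=\alpha\alpha'+B+J\big(nQ(S)\big).\tag{2}$$
Iterating the right-hand side from $S=0$ gives an increasing bounded sequence, whose limit $S_n$ solves (2). By monotonicity, $S_n\preceq S$ for every *supersolution* $S$, meaning every $S$ that dominates the right-hand side of (2). We define
$$\mathcal J_n=J\big(nQ(S_n)\big),\qquad R_n=a'(I+\mathcal J_n)^{-1}a.$$

The next two examples are verified in Section S1.5. In both, $n=T^{1\pm\delta}$ with $\delta$ small.

**Example 1.** Let $K=D=1$. Each loading equals $\pm b$, with a random sign, with probability $s/N\le1/2$, and is zero otherwise. Suppose $\min(sb^2,Tb^2)\ge T^\epsilon$, and put
$$q=\max(\alpha^2,\ b^2,\ s^2b^2/N).$$
If $Tb^2q\ge T^{\epsilon}$, then $\mathcal J_n\asymp sb^2$. If $Tb^2q\le T^{-\epsilon}$, then $\mathcal J_n\to0$. The three terms of $q$ correspond to screening on the target, screening on a predictor, and PCA.

**Example 2.** Let $K=2$ and $N=T^6$. With probability $T^{-3}$ a row of $\beta$ equals $(\pm T^{-3/4},\pm T^{-3/8})$, with independent signs. Otherwise it is zero. Both eigenvalues of $\beta'\beta$ grow faster than $T$. With the single target $f_{1t}+z_{1,t+1}$, we have $R_n\to1$. If the independent target $f_{2t}+z_{2,t+1}$ is added, then $R_n\lesssim1/n$. The second factor has no predictive power, but it identifies the predictors that carry the first.

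### 2.4 Iterative Weighting and Selection

Like SPCA, our procedure alternates between assessing predictors and extracting factors. It weights predictors by their posterior mean loadings, and it keeps each extracted factor as an additional target.

The procedure takes a list $\mathcal G$ of candidate distributions, of polynomial size. We require that one member agrees with $G$ to within $(NT)^{-3}$ in its atoms and log-masses. If $G$ is known, take $\mathcal G=\{G\}$. If $G$ has a bounded number of atoms, take $\mathcal G$ to be a grid; nothing else about $G$ need then be known.

**Algorithm 1** Prediction via iterated supervision

1. Split the dates into three equal blocks and the predictors into equal groups $0,\dots,L$. Let $X_l$ contain the first-block data of group $l$.
2. Run steps 3 and 4 for every member of $\mathcal G$, every choice of $K$ predictors from group 0, and every sequence of matrices $\widehat\Theta_1,\dots,\widehat\Theta_L$ with entries on a grid of mesh $(NT)^{-3}$ in $[-T,T]$.
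3. Start a list of time series with the targets, the $K$ chosen predictors, and the indicators of the first $K$ dates.
4. For $l=1,\dots,L$:
   - Let the columns of $h_l$ be an orthonormal basis for the span of the list.
   - Treating the rows of $X_lh_l$ as $\widehat\Theta_l'\beta_i+\varepsilon_i$, compute the matrix of posterior mean loadings.
   - Let $O_l$ have $K$ orthonormal columns whose span contains the columns of that matrix.
   - Append the rows of $O_l'X_l$ to the list. Add the columns of $O_l$, padded with zeros, to a pool of weight vectors.
5. Choose $K$ vectors from the pool to form the matrix $W$ that maximizes $\det(I+W'\widehat\Sigma W)$. Here $\widehat\Sigma$ is the sample second-moment matrix of $x_t$ on the second block. Let $\widehat W$ have $K$ orthonormal columns whose span contains the chosen vectors.
6. On the third block, regress the first target on $\widehat f_t=\widehat W'x_t$. With the resulting coefficient $\widehat\gamma$, output $\widehat y=\widehat\gamma'\widehat f_*$.

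For fixed $L$, the matrices $\widehat\Theta_l$ have bounded dimensions, so the running time is polynomial. The degree of the polynomial is large, and the algorithm is meant to establish what is attainable.

## 3 Asymptotic Theory

### 3.1 Attainable Accuracy

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold. For every $\delta>0$ there is a constant $L$ such that Algorithm 1 satisfies*
$$I+\mathcal J_{T^{1-\delta}}\preceq O_{\mathrm P}(1)\big(I+\Gamma(\widehat W)\big),\qquad(\widehat y-a'f_*)^2=O_{\mathrm P}\big(T^{-1}+R_{T^{1-\delta}}\big).$$

The term $T^{-1}$ is the usual cost of estimating a regression coefficient. With unlimited computation, the fixed point can be bypassed.

**Proposition 3.1.** *Under the same assumptions, an exponential-time version of Algorithm 1 satisfies both bounds with $\mathcal J_{T^{1-\delta}}$ replaced by $J(T^{1-\delta}I)$.*

This is the information that would result from observing the factors directly on about $T^{1-\delta}$ dates.

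### 3.2 Optimality Among Polynomial-Time Procedures

The converse rests on the following conjecture of Brennan and Bresler (2020).

**Conjecture (partite hypergraph planted clique).** Fix $d\ge3$, and consider $k$ disjoint parts of $M$ vertices each, with $k=o(M)$. Under the null, each set of $d$ vertices is a hyperedge independently with probability $1/2$. Under the alternative, one vertex is also drawn uniformly from each part, and all hyperedges among the drawn vertices are added. For every polynomial-time test, the difference between its two rejection probabilities tends to zero.

Because $G$ and $\alpha$ are arbitrary sequences, we use the non-uniform version, in which a test may receive advice of polynomial length.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 and the conjecture hold, and fix $\delta>0$. The following statements hold even for procedures that know $G$ and $\alpha$.*

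*(i) If $a\neq0$ and $r_T^2=o(R_{T^{1+\delta}})$, then every polynomial-time forecast $\widetilde y$ satisfies $\mathrm P(|\widetilde y-a'f_*|\le r_T)<0.9$ for all large $T$.*

*(ii) There is no $N\times K$ matrix $W$ computed from the sample in polynomial time, and no deterministic sequence $v\ne0$, such that*
$$v'(I+\Gamma(W))^{-1}v=o_{\mathrm P}\big(v'(I+\mathcal J_{T^{1+\delta}})^{-1}v\big).$$

Together, the two theorems determine the recoverable factor space. Up to the factor $T^\delta$ in the sample size, a combination $v'f_t$ with $\|v\|=1$ can be spanned by feasible factor estimates exactly when $v'(I+\mathcal J_T)^{-1}v\to0$.

In Example 2 with one target, exhaustive search has squared error $O_{\mathrm P}(T^{-1+\delta})$, while every feasible forecast is inconsistent. The second target closes this gap. This does not conflict with GXZ, whose Assumption 2 puts the loadings of all factors on a common scale.

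### 3.3 Inference on the Prediction Target

The central limit theorem of GXZ requires $\lambda_{\min}(\alpha\alpha')\gtrsim1$, and hence $D\ge K$. The next result imposes no such condition. Its second case allows unknown deterministic loadings such that
$$\max_i\|\beta_i\|\le1,\qquad\#\{i:|\beta_i'v|\ge b\}\ge s\ \text{ for every unit vector }v.\tag{3}$$

In that case we replace steps 2–4 by a simpler rule. Let $\widehat\Sigma_1$ be the sample second-moment matrix of $x_t$ on the first block. Consider each vector $c$ with at most $K$ nonzero entries, all on a grid of mesh $1/N$ in $[-N,N]$. Add to the pool the unit vector proportional to the signs of the $s$ largest entries of $(\widehat\Sigma_1-I)c$ in absolute value, with zeros elsewhere.

**Theorem 3.3.** *Suppose Assumption 1 holds, together with one of the following:*

*(i) the conditions of Theorem 3.1 hold and $\lambda_{\min}(\mathcal J_{T^{1-\delta}})\to\infty$;*

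*(ii) condition (3) holds, $sb^2\to\infty$, $Tb^4/\log N\to\infty$, and the simpler rule is used.*

*Let $\widehat\sigma^2$ be the residual variance in step 6. Then, for every sequence $\alpha$,*
$$\widehat\Phi^{-1/2}(\widehat y-a'f_*)\xrightarrow{d}\mathcal N(0,1),\qquad\widehat\Phi=\widehat\sigma^2\widehat f_*'\Big(\sum_t\widehat f_t\widehat f_t'\Big)^{-1}\widehat f_*+\|\widehat\gamma\|^2,$$
*where the sum runs over the third block.*

Up to the constant bounding $\|\beta_i\|$, Assumption 2 and condition (8) of GXZ imply the strength conditions in case (ii), with $s\asymp N_0$ and $b\asymp N^{-\nu/2}$. In the Gaussian model, their rank condition can therefore be dropped.

Under the conjecture, the requirement on $Tb^4$ cannot then be weakened by a power of $T$. In Example 1, suppose $Tb^4$ and $Ts^2b^4/N$ are at most $T^{-\epsilon}$ and $b^2\le T^{-2\epsilon}$. Take $\alpha^2=T^{-1-\epsilon}b^{-2}$. Then $R_{T^{1+\delta}}\asymp\alpha^2\gg1/T$. Theorem 3.2, applied to the midpoint of an interval, rules out any feasible 95% interval of length $O_{\mathrm P}(T^{-1/2})$. Exhaustive search does yield such an interval when $s\ge T^2$, by Proposition 3.1 and the proof of Theorem 3.3.

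## 4 Conclusion

Equation (2) describes what supervision can achieve with weak factors. Feasible procedures start from the targets and from individual predictors, and then alternate between learning loadings and learning factors. Where this alternation stops, polynomial-time methods stop too.

The converse is conditional on a complexity conjecture, and the two bounds can differ at sample sizes near a jump of $\mathcal J_n$. Dependent errors, and adaptation to unknown loading distributions with many atoms, remain open.

## References

Awerbuch, B. and R. Kleinberg (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences 74*.

Azar, E. and B. Nadler (2024). Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. arXiv:2409.03335.

Berthet, Q. and P. Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

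Brennan, M. and G. Bresler (2019). Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. arXiv:1902.07380.

Brennan, M. and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Brennan, M., G. Bresler, and W. Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. arXiv:1806.07508.

Bresler, G. and T. Jiang (2023). Detection-recovery and detection-refutation gaps via reductions from planted clique. arXiv:2306.17719.

Celentano, M., A. Montanari, and Y. Wu (2020). The estimation error of general first order methods. *COLT*.

Diaconis, P. and D. Freedman (1987). A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré 23*.

Ding, Y., D. Kunisky, A. S. Wein, and A. S. Bandeira (2024). Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics 24*.

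El Alaoui, A. and A. Montanari (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory 68*.

Fu, D., C. Jones, Y. Sohn, and A. S. Wein (2026). Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

Giglio, S., D. Xiu, and D. Zhang. Prediction when factors are weak. Working paper.

Hounyo, U. and Z. Li (2026). Supervised mixed-frequency learning for macro-financial forecasting when factors are weak. arXiv:2608.12589.

Lesieur, T., F. Krzakala, and L. Zdeborová (2017). Constrained low-rank matrix estimation: Phase transitions, approximate message passing and applications. *Journal of Statistical Mechanics*.

Li, Z. (2026). Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.

Ma, Z. and Y. Wu (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics 43*.

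Montanari, A. and A. S. Wein (2025). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probability Theory and Related Fields 191*.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*.

Zhong, X., C. Su, and Z. Fan (2022). Empirical Bayes PCA in high dimensions. *Journal of the Royal Statistical Society, B 84*.

# Appendix

## S1 Mathematical Proofs

Two technical lemmas are stated and proved in Section S1.6.

### S1.1 Proof of Theorem 3.1

Let $F$ contain the factors on the first block, which has $T_1\asymp T$ dates. Let $\beta_{[l]}$ and $U_l$ be the loadings and errors of group $l$.

W.p.a.1, group 0 contains predictors with loadings $\lambda_1,\dots,\lambda_K$. We follow the branch of step 2 that uses these predictors, the member of $\mathcal G$ that approximates $G$, and, in each round, the grid point nearest to $\Theta_l=Fh_l$. On this branch, $(F,h_l)$ is independent of $(\beta_{[l]},U_l)$. Put
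$$\Gamma_l=\beta_{[l]}'O_lO_l'\beta_{[l]},\qquad S^{(l)}=\alpha\alpha'+B+T^{-1}I+\sum_{j\le l}\Gamma_j.$$

*Step 1: from factors to loadings.* We claim that
$$TQ(S^{(l-1)})\preceq O_{\mathrm P}(1)\,\Theta_l\Theta_l'.\tag{S1}$$

The matrix $O_j$ depends on $U_j$ only through $U_jh_j$. Modulo the span of $h_j$, we can therefore write $O_j'X_j=O_j'\beta_{[j]}F+\nu_j$, where $\nu_j$ is standard Gaussian and independent of $F$ and of all earlier noise. The span of $h_l$ thus contains the rows of a matrix $g=H'F+\nu$. Here $HH'=S^{(l-1)}-T^{-1}I$, and $\nu$ is standard Gaussian, has a bounded number of rows, and is independent of $F$.

The Gram matrix of the rows of $F$ and $\nu$ is $T_1I+O_{\mathrm P}(\sqrt T)$. Hence, whatever the value of $H$, we have $gg'\preceq2T_1(I+H'H)$ w.p.a.1, and
$$T_1^{-1/2}Fg'(I+H'H)^{-1/2}=T_1^{1/2}H(I+H'H)^{-1/2}+O_{\mathrm P}(1).$$
It follows that
$$\Theta_l\Theta_l'\succeq Fg'(gg')^{-1}gF'\succeq\tfrac14T_1Q(HH')-O_{\mathrm P}(1)I.$$
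The date indicators give $\Theta_l\Theta_l'\succeq\sum_{t\le K}f_tf_t'$, so $I\preceq O_{\mathrm P}(1)\Theta_l\Theta_l'$. Since $Q(S^{(l-1)})\preceq Q(HH')+T^{-1}I$, this proves (S1).

*Step 2: from loadings to factors.* We claim that
$$J(\Theta_l\Theta_l')\preceq O_{\mathrm P}(1)\,(\Gamma_l+B+T^{-1}I).\tag{S2}$$

Condition on $F$ and $h_l$. The rows of $X_lh_l$ are independent observations $\xi_i=\Theta_l'\beta_i+\varepsilon_i$. Let $m_i$ be the exact posterior means, and put $J_l=\sum_i\mathrm E(m_im_i')$, with the sum over group $l$. Then $J_l\succeq cJ(\Theta_l\Theta_l')$.

The posterior weight of an atom $\lambda$ is proportional to $G(\{\lambda\})\exp(\xi_i'\Theta_l'\lambda-\|\Theta_l'\lambda\|^2/2)$. W.p.a.1, $\|\Theta_l\|$ and $\max_i\|\xi_i\|$ are $O(\sqrt T)$, so rounding changes each posterior mean by $O(T(NT)^{-3})$.

For any $W$ with columns in the span of $O_l$, expanding the Gram matrix of $O_lO_l'\beta_{[l]}-W$ gives $\Gamma_l\succeq\beta_{[l]}'W+W'\beta_{[l]}-W'W$. Taking $W$ to be the computed posterior means, we obtain
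$$\Gamma_l+T^{-1}I\succeq\sum_i(\beta_im_i'+m_i\beta_i'-m_im_i').$$
The sum has mean $J_l$.

For $\omega>0$, multiply the sum on both sides by $(J_l+\omega B)^{-1/2}$. By Lemma S1(i), the rescaled $\beta_i$ and $m_i$ have squared norms at most $K/\omega$. The expected squared norms of the rescaled $m_i$ add up to at most $K$. The variance of the rescaled sum, in Frobenius norm, is therefore at most $9K^2/\omega$. By Chebyshev's inequality, the original sum dominates $J_l-(J_l+\omega B)/2$ with probability at least $1-36K^2/\omega$. This proves (S2).

*Step 3: reaching the fixed point.* The matrices $S^{(l)}$ increase and lie between $T^{-1}I$ and $CNI$. If $L$ is a large enough constant, some $l\le L$ therefore has $\det S^{(l)}\le T^{\delta/2}\det S^{(l-1)}$. For this $l$, we have $S^{(l)}\preceq T^{\delta/2}S^{(l-1)}$.

W.p.a.1, (S1) and (S2) hold in all rounds with $\log T$ in place of $O_{\mathrm P}(1)$. Put $\widetilde S=2T^{\delta/2}(\log T)S^{(l-1)}$ and $n=T^{1-\delta}$. By (S1), $nQ(\widetilde S)\preceq\Theta_l\Theta_l'$. By (S2), $J(\Theta_l\Theta_l')\preceq(\log T)S^{(l)}\preceq\widetilde S/2$. Since also $\alpha\alpha'+B\preceq\widetilde S/2$, the matrix $\widetilde S$ is a supersolution. Consequently,
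$$\mathcal J_n\preceq J(nQ(\widetilde S))\preceq J(\Theta_l\Theta_l')\preceq O_{\mathrm P}(1)(I+\Gamma_l).$$
Lemma S2, applied to the columns of $O_l$, gives the first assertion.

*Step 4: the forecast.* Condition on $\beta$ and $\widehat W$. Let $\gamma$ be the population coefficient in step 6, and put
$$\rho=a'(I+\Gamma(\widehat W))^{-1}a,\qquad\ell=\widehat f_*'\Big(\sum_t\widehat f_t\widehat f_t'\Big)^{-1}\widehat f_*.$$
The forecast error is $(\widehat\gamma-\gamma)'\widehat f_*+(\gamma'\widehat f_*-a'f_*)$. Given the third-block regressors and $\widehat f_*$, its two terms are independent and normal. Hence, conditionally,
$$\widehat y-a'f_*\sim\mathcal N\big(0,\ (1+\rho)\ell+\rho\big).\tag{S3}$$
The law of $\ell$ does not depend on the covariance of the regressors, and $T\ell$ converges in distribution to a multiple of $\chi^2_K$. The first assertion gives $\rho=O_{\mathrm P}(R_n)$, which completes the proof. ∎

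### S1.2 Proof of Proposition 3.1

Let step 3 also append $K$ series that take values $\pm1$ on the first $T_0=\lfloor T/\log T\rfloor$ dates and are zero afterwards. Try all such series. The pool then has $e^{o(T)}$ elements, so Lemma S2 still applies.

One branch uses the signs of the true factors. On this branch, the law of large numbers gives $\Theta_1\Theta_1'\succeq cT_0I\succeq T^{1-\delta}I$ w.p.a.1. Now apply (S2), Lemma S2 and (S3). ∎

### S1.3 Proof of Theorem 3.2

We turn a procedure that violates the theorem into a test for a planted clique. Put
$$\kappa=T^\delta,\qquad S=S_{\kappa T},\qquad A=\kappa TQ(S).$$
By (2), $S\succ0$, and $S$ dominates each of $J(A)$, $B$ and $\alpha\alpha'$. Also $I+S\preceq C(I+\mathcal J_{\kappa T})$.

We work with $2T$ dates and write $X=\beta F+U$ and $Y=\alpha'F+Z$. The first $T$ dates form the sample. Each of the others serves as a forecast origin.

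*Step 1: an exact decomposition.* Fix $L$ with $T\kappa^{-L/2}\to0$, and let $\sigma^2=1/(2L+1)$. Write
$$U=\sigma\Big(U_0+\sum_{l\le L}(U_l+\widetilde U_l)\Big)$$
with independent standard Gaussian matrices.

Let $\omega\to\infty$ with $\omega\le\log T$; it is chosen in Step 5. Draw $t_1$ uniformly from $[1/4,1/2]$, and set
$$t_{l+1}=t_l+\kappa^{-l/2},\qquad c_0=0,\quad c_1=\omega,\quad c_{l+1}=c_l+\kappa^{-l/2}\log T\qquad(l\ge1).$$
For large $T$, we have $t_{L+1}\le1$ and $c_L\le2\omega$.

We now generate a *history* of observations, which includes $t_1$. First observe each row of $\beta$ with precision $t_1A$. Let $m_1$ be the $N\times K$ posterior mean, and put $m_0=0$ and $\widehat F_0=0$. For $l=1,\dots,L$, proceed as follows.

(a) Observe
$$Z_l=(m_l-m_{l-1})(F-\widehat F_{l-1})+\sigma U_l,$$
and also $Y$ if $l=1$. Add independent Gaussian observations that bring the total precision on each column of $F$ to $c_lS$. Let $\widehat F_l$ be the posterior mean of $F$.

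(b) Observe
$$\widetilde Z_l=(\beta-m_l)(\widehat F_l-\widehat F_{l-1})+\sigma\widetilde U_l.$$
Add independent Gaussian observations that bring the total precision on each row of $\beta$ to $t_{l+1}A$. Let $m_{l+1}$ be the posterior mean of $\beta$.

If $Z_l$ or $\widetilde Z_l$ would overshoot the prescribed precision, omit it, supply that precision by independent observations, and record a *failure*.

Each observation is a linear Gaussian observation of either the rows of $\beta$ or the columns of $F$, with coefficients determined by the earlier history. The likelihood therefore factorizes. Given the history, the rows of $\beta$ and the columns of $F$ are all independent, and after stage $l$ each column of $F$ has posterior covariance $\Omega_l=(I+c_lS)^{-1}$. The increments of precision are deterministic given $t_1$. Hence the posterior means have the same laws as under non-adaptive observations with those precisions.

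The identity
$$\begin{aligned}(\beta-m_{l-1})(F-\widehat F_{l-1})={}&(m_l-m_{l-1})(F-\widehat F_{l-1})+(\beta-m_l)(\widehat F_l-\widehat F_{l-1})\\&+(\beta-m_l)(F-\widehat F_l)\end{aligned}$$
telescopes. In the absence of failure,
$$X=\sum_{l\le L}(Z_l+\widetilde Z_l)+(\beta-m_L)(F-\widehat F_L)+\sigma U_0.\tag{S4}$$

*Step 2: failure is unlikely.* Let $\Delta_l=(m_l-m_{l-1})'(m_l-m_{l-1})$, so that $Z_l$ has precision $\Delta_l/\sigma^2$. We have $\mathrm E\Delta_1\preceq J(A)\preceq S$. Martingale increments are orthogonal, and $t_l$ is uniform on an interval of length $1/4$. Therefore
$$\mathrm E\Delta_{l+1}=\mathrm E\big[J(t_{l+1}A)-J(t_lA)\big]\preceq4\kappa^{-l/2}J(A)\preceq4\kappa^{-l/2}S.$$
Markov's inequality for $\mathrm{Tr}(S^{-1}\Delta_l)$ gives $\Delta_l\preceq O_{\mathrm P}(\kappa^{-(l-1)/2})S$. Thus (a) does not fail w.p.a.1.

The columns of $\widehat F_l-\widehat F_{l-1}$ have covariance
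$$\Omega_{l-1}-\Omega_l\preceq(c_l-c_{l-1})Q(S)\preceq\kappa^{-(l-1)/2}(\log T)\,Q(S).$$
The precision of $\widetilde Z_l$ is therefore at most $O_{\mathrm P}(\kappa^{-1/2}\log T)\,\kappa^{-l/2}A$. Thus (b) does not fail w.p.a.1.

Finally,
$$\mathrm E\|(m_{L+1}-m_L)(F-\widehat F_L)\|_{\mathrm F}^2\le8T\kappa^{-L/2}\,\mathrm{Tr}(S\Omega_L)\to0.$$
This shift is independent of $U_0$. We may therefore replace $m_L$ by $m_{L+1}$ in the remainder of (S4), at a cost of $o(1)$ in total variation, jointly with $\beta$, $F$ and the history. The remainder becomes
$$Eg+\sigma U_0,\qquad E=(\beta-m_{L+1})\Omega_L^{1/2},\quad g=\Omega_L^{-1/2}(F-\widehat F_L).\tag{S5}$$
Given the history, the rows $e_i$ of $E$ are independent and centered, and $g$ is an independent standard Gaussian matrix.

*Step 3: the remainder is weak.* Let $\varrho^4=\kappa^{-1/2}/T$ and $v_i=\mathrm E(\|e_i\|^2\mid\text{history})$. We show that, w.p.a.1,
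$$\sum_iv_i^2\le\varrho^4,\qquad\max_i\mathrm P(\|e_i\|>\varrho\mid\text{history})\le e^{-c\log^2T}.\tag{S6}$$

Let $V_i$ be the final posterior covariance of $\beta_i$. Put $\Omega=(I+S)^{-1}\succeq\Omega_L$ and $\bar V_i=\Omega^{1/2}V_i\Omega^{1/2}$. Averaging Lemma S1(iii) over $t_{L+1}$ gives $N\,\mathrm E(V_iAV_i)\preceq4S$.

Define a linear map on symmetric matrices by $\mathcal L(P)=N\,\mathrm E(\bar V_iP\bar V_i)$. Since $A=\kappa T\,\Omega^{1/2}S\Omega^{1/2}$,
$$\mathcal L(S)\preceq\frac4{\kappa T}Q(S)\preceq\frac4{\kappa T}S.$$
The map $\mathcal L$ preserves the semidefinite order, and every symmetric matrix lies between two multiples of $S$. Iterating the inequality shows that the spectral radius of $\mathcal L$ is at most $4/(\kappa T)$. As $\mathcal L$ is self-adjoint for the trace inner product,
$$N\,\mathrm E\|\bar V_i\|_{\mathrm F}^2=\mathrm{Tr}\,\mathcal L(I)\le\frac{4K}{\kappa T}.$$
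We have $v_i^2\le K\|\bar V_i\|_{\mathrm F}^2$, so Markov's inequality gives the first part of (S6).

Let $\eta_i$ be the $i$th row of $\beta-m_{L+1}$. Lemma S1(i) gives $\eta_i\eta_i'\preceq4KS$. Hence
$$\|e_i\|^4\le(\eta_i'\Omega\eta_i)^2\le4K\,\eta_i'\Omega S\Omega\eta_i\le\frac{4K}{\kappa T}\,\eta_i'A\eta_i.$$
By Lemma S1(ii), $\eta_i'A\eta_i\le\log^2T$ except with probability $e^{-c\log^2T}$. Markov's inequality and a union bound give the second part of (S6).

*Step 4: generating the remainder from a hypergraph.* The test draws an auxiliary copy of $(\beta,F)$, simulates the history, and discards the copy. Since $G$ has at most $N$ atoms, it can compute and sample the conditional law of each $e_i$. Fix a history without failure that satisfies (S6). It remains to generate (S5).

*The source.* Take a hypergraph of uniformity $d=d_0+d_1$, with $d$ classes of $p=\lfloor M/\log M\rfloor$ parts each. The number of parts is then $dp=o(M)$. Let $M$ be minimal such that $n=(pM)^{d_0}\ge T\log T$. Choose the constant $d_0\ge2$ large enough that $M^2\le\kappa^{1/8}$, and then the constant $d_1$ so that $p^{d_1}\ge N$. Keep only the $d$-sets with one vertex in each class.

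Let $\mu=1/\log T$, and let $\phi$ be the standard normal density. Replace each present hyperedge by an $\mathcal N(\mu,1)$ draw. Replace each absent one by a draw from the density proportional to $(2\phi(x)-\phi(x-\mu))_+$. Taking the positive part matters only for $x>(\log2)/\mu$, so a fair coin is mapped to $\mathcal N(0,1)$ up to total variation $e^{-c\log^2T}$.

Next make $K(d_1+1)+1$ copies of this array with independent noise. To do so, stack it with arrays of pure noise and apply an orthogonal matrix whose first column is constant. The mean shrinks by a constant factor.

Guess one clique vertex in each of the last $d_1$ classes. There are polynomially many guesses, and the test tries them all. For the rest of this step, suppose that a clique is present and the guess is correct.

Index columns by tuples from the first $d_0$ classes, and let $u\in\mathbb R^n$ be the normalized indicator of the clique tuples. For $j=0,\dots,d_1$, define the *level-$j$ rows* by letting the next $j$ classes vary and fixing the remaining classes at the guessed vertices. Products of parts divide these rows into $p^j$ groups of $M^j$ rows. In each group exactly one row has mean $\mu_1u'$, where $\mu_1=c\mu p^{d_0/2}$. The other rows have mean zero.

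Draw independent uniformly random $n\times2T$ matrices $P_1,\dots,P_K$ with orthonormal columns. For each level $j$ and each $k\le K$, take the level-$j$ rows from a separate copy and multiply them by $P_k$. Stack all the results in a matrix $\mathcal X$. Its noise is standard Gaussian, and its planted rows have means $\mu_0g_k'$, where
$$g_k=\sqrt n\,P_k'u,\qquad\mu_0^2=\mu_1^2/n=T^{-1/2-o(1)}.$$
The first $2T$ coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$ are within $O(T/n)$ of standard normal in total variation (Diaconis and Freedman (1987)). We may thus treat the matrix $g$ with rows $g_k'$ as standard Gaussian. One copy remains unused. Call its level-0 row $w'$.

*The loadings.* Assign predictor $i$ to the largest level $j\le d_1$ with $M^jv_i\le\varrho^2$. Within each level, spread the predictors evenly over the groups.

By (S6), a level $j<d_1$ receives at most $M^{2j+2}$ predictors. Within any one of its groups, therefore,
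$$\sum_iv_i\le\varrho^2M^{-j}\big(1+M^{2j+2}/p^j\big)\le\varrho^2M^2T^{o(1)}.$$
At level $d_1$ each group receives at most one predictor, so the final bound holds there too.

For each predictor $i$ and each row $r$ in its group, draw an independent copy $e_{ir}$ of $e_i$. Let $\mathcal C$ be the matrix whose entry $(i,(r,k))$ is the $k$th coordinate of $e_{ir}$, with zeros elsewhere. Then
$$\mathcal C\mathcal X/\mu_0=Eg+\text{Gaussian noise with column covariance }\mathcal C\mathcal C'/\mu_0^2.$$
Row $i$ of $E$ is the draw attached to the planted row of its group. Wherever the clique lies, these rows are independent and have the required laws.

We use the following inequality of Tropp (2016). If $\mathcal C=\sum_h\mathcal C_h$ is a sum of independent centered $q_1\times q_2$ matrices, and $q=q_1+q_2$, then
$$\mathrm E\|\mathcal C\|^2\lesssim(\log q)\max\big(\|\mathrm E\mathcal C\mathcal C'\|,\|\mathrm E\mathcal C'\mathcal C\|\big)+(\log q)^2\,\mathrm E\max_h\|\mathcal C_h\|^2.$$
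Take one summand for each pair $(i,r)$. The choice of levels gives $\|\mathrm E\mathcal C\mathcal C'\|\le\varrho^2$. The bound on group sums gives $\|\mathrm E\mathcal C'\mathcal C\|\le\varrho^2M^2T^{o(1)}$. By (S6) and $\|e_i\|\le2$, the last expectation is at most $2\varrho^2$. Hence, w.p.a.1,
$$\|\mathcal C\|^2\le\kappa^{-1/8}T^{-1/2+o(1)}\le\sigma^2\mu_0^2.$$

On this event, add independent Gaussian noise with column covariance $\sigma^2I-\mathcal C\mathcal C'/\mu_0^2$. The total noise is then $\sigma$ times a standard Gaussian matrix, whatever the value of $\mathcal C$. This produces (S5).

Adding $\sum_l(Z_l+\widetilde Z_l)$ gives $X$. Define $\beta$ and $F$ from $E$ and $g$ through (S5). The joint law of $X$, $Y$, $\beta$, $F$ and the history is within $o(1)$ in total variation of their law under the model.

*Step 5: the test.* Suppose that, from $X$ and the history, we can compute a bounded number of unit vectors $\psi\in\mathbb R^{2T}$ with the following property. Under the model, with probability bounded away from zero,
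$$|\psi'g_k|\ge c\sqrt T\quad\text{for some }\psi\text{ and some }k.\tag{S7}$$
Reject the null if $|w'P_k\psi|>\log T$ for some guess, some $\psi$ and some $k$. Any guess for which the construction cannot be completed is skipped.

Under the null, each statistic is standard normal, because $w$ is independent of $(P_k,\psi)$. A union bound shows that the rejection probability tends to zero. Under the alternative with a correct guess, the statistic has conditional variance one and conditional mean $\mu_0g_k'\psi$. On the event (S7), this mean is at least $T^{1/4-o(1)}$ in absolute value. The test therefore rejects with probability bounded away from zero. This contradicts the conjecture, even if it happens only along a subsequence.

It remains to derive (S7). For $v\ne0$, write
$$v'f_t-v'\widehat F_{L,t}=(v'\Omega_Lv)^{1/2}g^v_t.$$
Here $g^v$ is a combination of the $g_k$ with a unit coefficient vector, and
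$$v'\Omega_Lv\ge v'(I+\mathcal J_{\kappa T})^{-1}v/(C\omega).$$

Suppose (i) fails along a subsequence. Choose $\omega\to\infty$ slowly enough that $r_T^2=o(a'\Omega_La)$. For each $t>T$, let $\widetilde y_t$ be the forecast based on the sample and $x_t$, and put $\chi_t=\mathrm{sign}(\widetilde y_t-a'\widehat F_{L,t})$. Then $\chi_t$ differs from $\mathrm{sign}(g^a_t)$ with probability at most $0.1+o(1)$. By the Cauchy–Schwarz inequality,
$$\mathrm E(\chi_tg_t^a)\ge\sqrt{2/\pi}-2\sqrt{0.1}-o(1)>0.16.$$
The average of $\chi_tg^a_t$ over $t>T$ has second moment at most one, so it exceeds $0.08$ with probability at least $0.08^2$. Thus (S7) holds for $\psi=T^{-1/2}(0,\dots,0,\chi_{T+1},\dots,\chi_{2T})'$.

Suppose (ii) fails. Choose $\omega\to\infty$ slowly enough that $v'(I+\Gamma(W))^{-1}v=o_{\mathrm P}(v'\Omega_Lv)$. On the dates $t>T$, the population projection of $v'f_t$ on $W'x_t$ has average squared error $o_{\mathrm P}(v'\Omega_Lv)$. On these dates, the span of the $K+1$ series $W'x_t$ and $v'\widehat F_{L,t}$ therefore contains a vector within $o_{\mathrm P}(\sqrt T)$ of $g^v$. An orthonormal basis of that span, padded with zeros, satisfies (S7). ∎

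### S1.4 Proof of Theorem 3.3

Write $\Gamma=\Gamma(\widehat W)$. We first show that $\lambda_{\min}(\Gamma)\to\infty$ in probability. In case (i), this follows from Theorem 3.1.

In case (ii), let $\Lambda$ consist of $K$ rows of $\beta$ with maximal absolute determinant. As in Lemma S1(i), $\beta_i\beta_i'\preceq K\Lambda'\Lambda$ for all $i$, so (3) gives $\Lambda'\Lambda\succeq(b^2/K)I$. Every unit vector $v$ therefore equals $\beta'c$ for some $c$ supported on these rows with $\|c\|\le\sqrt K/b$.

Bernstein's inequality shows that, w.p.a.1, all entries of $\widehat\Sigma_1-I-\beta\beta'$ are $O(\sqrt{\log N/T})=o(b^2)$. After rounding $c$ to the grid, we thus have $(\widehat\Sigma_1-I)c=\beta v+o(b)$ entrywise, uniformly in $v$. The corresponding pool vector $w$ satisfies $w'\beta v\ge\sqrt s\,b/2$. Lemma S2 now gives $I+\Gamma\succeq c\,sb^2I$ w.p.a.1.

In both cases, in the notation of (S3),
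$$\|\gamma\|^2=a'\Gamma(I+\Gamma)^{-2}a=(1+o_{\mathrm P}(1))\rho.$$
The smallest eigenvalue of the covariance of $\widehat f_t$ diverges, so $\|\widehat\gamma-\gamma\|^2=o_{\mathrm P}(1/T)=o_{\mathrm P}(\ell)$. Also $\widehat\sigma^2/(1+\rho)\to1$ in probability. Hence $\widehat\Phi/((1+\rho)\ell+\rho)\to1$ in probability, and (S3) gives the result. ∎

### S1.5 Verification of Examples 1 and 2

In both examples, $G$ puts mass $s/N\le1/2$ uniformly on the points $(\pm b_1,\dots,\pm b_K)$, and the rest at zero. By symmetry, $J(A)$ is diagonal whenever $A$ is. Put $\theta_k^2=A_{kk}b_k^2$, and let $\xi=A^{1/2}\beta_i+\varepsilon$. Bayes' rule bounds the $k$th coordinate of the posterior mean by
$$2(s/N)\,b_k\,|\sinh\theta_k\xi_k|\prod_{j\ne k}\cosh\theta_j\xi_j.$$
If all $\theta_k\le1$, it follows that
$$J(A)_{kk}\lesssim s^2b_k^4A_{kk}/N.\tag{S8}$$

*Example 1.* Take $\delta<\epsilon$. If $Tb^2q\le T^{-\epsilon}$, then (S8) shows that $2(\alpha^2+b^2)$ is a supersolution. Hence $\mathcal J_n\le4q\to0$.

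Now suppose $Tb^2q\ge T^\epsilon$. We always have $J(A)\le sb^2$. By Lemma S1(ii), $J(A)\ge sb^2/5$ once $Ab^2\ge\log^2T$. It suffices to check the latter condition at $A=nQ(S_n)$.

If $q$ equals $\alpha^2$ or $b^2$, it follows from $Q(S_n)\ge q/2$. Otherwise, Lemma S1(iv) with $\varphi=\xi$ gives $J(A)\ge\frac12\min(As^2b^4/N,\ sb^2)$. Equation (2) then has no solution in $(0,1]$, so $Q(S_n)\ge1/2$ and the condition again holds.

*Example 2.* Here $s=T^3$, $b_1^2=T^{-3/2}$, $b_2^2=T^{-3/4}$ and $B=2\,\mathrm{diag}(b_1^2,b_2^2)$. Take $\delta<1/4$.

With one target, let $S=\mathrm{diag}(2,4b_2^2)$. At $A=nQ(S)$ both $\theta_k$ tend to zero, and (S8) gives $J(A)\preceq CT^\delta\,\mathrm{diag}(T^{-2},T^{-1/2}b_2^2)$. Thus $S$ is a supersolution and $\mathcal J_n\to0$.

With two targets, $S_n\succeq I$, so $\mathcal J_n\succeq J(nI/2)$. At $A=nI/2$ we have $\theta_1\to0$, while $\theta_2$ grows polynomially. Lemma S1(iv) with $\varphi=\xi_1\mathbf 1\{|\xi_2|>\theta_2/2\}$ gives $J(nI/2)_{11}\gtrsim sb_1^2\theta_1^2\asymp n$. Hence $R_n\lesssim1/n$. The same bound on $J$ gives the rate claimed for exhaustive search. ∎

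### S1.6 Technical Lemmas and Their Proofs

**Lemma S1.** *Let $\lambda\sim G$ be observed with precision $A$. Let $m$ and $V_A$ be its posterior mean and covariance. Then:*

*(i) $\lambda\lambda'\preceq KB$ and $mm'\preceq KB$.*

*(ii) $\mathrm P\big((\lambda-m)'A(\lambda-m)>x\big)\le Ce^{-x/C}$, where $C$ depends only on $K$.*

*(iii) $\frac{d}{dt}J(tA)=N\,\mathrm E(V_{tA}AV_{tA})$.*

*(iv) $v'J(A)v\ge N(\mathrm E[\varphi\,v'\lambda])^2/\mathrm E\varphi^2$ for every nonzero square-integrable function $\varphi$ of the observation.*

*Proof.* (i) By Cramer's rule and maximality of the determinant, every atom is a combination of $\lambda_1,\dots,\lambda_K$ with coefficients in $[-1,1]$. The same is then true of $m$. Apply the Cauchy–Schwarz inequality.

(ii) With $\xi=A^{1/2}\lambda+\varepsilon$, we have $A^{1/2}(\lambda-m)=\mathrm E(\varepsilon\mid\xi)-\varepsilon$. Both terms are sub-Gaussian, the first by Jensen's inequality.

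(iii) This is the standard identity of stochastic localization; see El Alaoui and Montanari (2022), who also use a random observation time to control the posterior covariance. Realize the observations as $d\zeta_t=A\lambda\,dt+A^{1/2}d\mathcal B_t$, with $\mathcal B_t$ a Brownian motion. The posterior weight of an atom $\lambda$ is proportional to $G(\{\lambda\})\exp(\lambda'\zeta_t-t\lambda'A\lambda/2)$. Itô's formula gives $dm_t=V_{tA}(d\zeta_t-Am_t\,dt)$. Thus $m_t$ is a bounded martingale with quadratic variation $V_{tA}AV_{tA}\,dt$.

(iv) We have $\mathrm E[\varphi\,v'\lambda]=\mathrm E[\varphi\,v'm]$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma S2.** *Suppose the pool contains $e^{o(T)}$ unit vectors and, given $\beta$, is independent of the second block. Then, w.p.a.1, every $w$ in the pool satisfies $\beta'ww'\beta\preceq C(I+\Gamma(\widehat W))$.*

*Proof.* The argument is a version of the barycentric spanner construction of Awerbuch and Kleinberg (2008).

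For a fixed $K$-tuple $W$, the matrix $W'\widehat\Sigma W$ lies between one half and twice its mean, except with probability $Ce^{-cT}$. A union bound makes this true for all tuples w.p.a.1. The mean is $W'W+W'\beta\beta'W$, and $W'W\preceq KI$. The criterion in step 5 is therefore within a constant factor of
$$\mathcal D(W)=\det(I+\beta'WW'\beta).$$

By the Cauchy–Binet formula, $\mathcal D(W)$ is the sum of the Gram determinants of all subsets of the columns of $\beta'W$. Let $W$ be the chosen tuple, and append any pool vector $w$. The Gram determinant of all $K+1$ vectors is zero. Hence $\mathcal D((W,w))$ is at most the sum of $\mathcal D$ over the $K+1$ subtuples of size $K$, which is at most $C\mathcal D(W)$. On the other hand,
$$\mathcal D((W,w))=\mathcal D(W)\big(1+w'\beta(I+\beta'WW'\beta)^{-1}\beta'w\big).$$
It follows that $\beta'ww'\beta\preceq C(I+\beta'WW'\beta)$. Since $WW'\preceq K\,\mathbb P_{\widehat W}$, the lemma follows. ∎
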